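\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\cF{\mathcal F}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cA{\mathcal A}
\def\cQ{\mathcal Q}
\def\cT{\mathcal T}
\def\bs{\mathbf s}
\def\bt{\mathbf t}
\def\bz{\mathbf z}
\def\bk{\mathbf k}
\def\bK{\mathbf K}
\def\ii{\mathrm i}
\def\Id{\mathrm{Id}}

\begin{document}

\title{The sample complexity of discretization invariance\\ in nonlinear functional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A functional network is called discretization invariant when it can be trained on one sampling grid and applied on another. We determine the statistical price of doing this well. The learner sees $m$ labelled curves, each at $n$ noisy points, and must come close to the Bayes risk for a new curve seen at $N$ points. The curves lie in the unit ball of a reproducing kernel Hilbert space. Nothing is assumed about their distribution or about the regression functional. Under a mild condition on the eigenvalues, we find the logarithm of the necessary and sufficient $m$ up to constant factors. It is the sum of the cost of learning directly at resolution $N$ and a transfer cost. The transfer cost is $(N/n)\kappa(n^2/N)$ for $N\le n^2$, where $\kappa$ is the statistical dimension of the kernel, and $\sqrt N\log(eN/n^2)$ for $N\ge n^2$. For Sobolev smoothness $\alpha>d/2$, the formula holds up to $N\asymp n^{1+2\alpha/d}$, and beyond that no amount of data suffices. If the law of the training noise is unknown, the limit is $N\asymp n^2$ for every such kernel. One softmax network with kernel embedding attains the upper bound at all resolutions up to $N$ simultaneously.
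\end{abstract}

\section{Introduction}

Functional regression data arise in two stages. Pairs $(f_i,y_i)$, $i=1,\dots,m$, are drawn from an unknown distribution, and each function $f_i$ is then recorded at finitely many points, usually with error. The number of points often changes between training and use, for example when an instrument is replaced. This has led to architectures that accept any grid, which are called discretization invariant \cite{Kov}.

Shi, Fan, Song, Zhou and Suykens \cite{Shi} proposed such an architecture for nonlinear functional regression. It embeds the recorded values by a kernel quadrature, projects the result on eigenfunctions, and passes the coefficients to a deep network. They proved learning rates for H\"older functionals when the values are exact and numerous enough for the quadrature error to be negligible. They examined invariance numerically, on noisy grids with between 3965 and 4042 points.

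A network that accepts a finer grid need not predict well from it. A finer record carries more information, so the best predictor changes with the grid. This paper answers the following question.
\begin{quote}
\emph{How many curves recorded at $n$ points are needed to predict almost optimally from a curve recorded at $N$ points?}
\end{quote}
We assume only that the curves lie in the unit ball of a reproducing kernel Hilbert space (RKHS). Write $m_\epsilon(n,N)$ for the number of curves needed to come within $\epsilon$ of the Bayes risk at resolution $N$. The contributions are the following.
\begin{enumerate}
\item We prove, with matching upper and lower bounds, that
\begin{equation}\label{main}
\log\big(2m_\epsilon(n,N)\big)\asymp I(N)+
\begin{cases}
\dfrac Nn\,\kappa\Big(\dfrac{n^2}{N}\Big), & N\le n^2,\\[2mm]
\sqrt N\,\log\dfrac{eN}{n^2}, & N\ge n^2,
\end{cases}
\end{equation}
whenever $I(N)\le c_0n$. Here $\kappa(x)$ counts the coefficients of a curve that $x$ noisy points resolve, and $I(x)$ measures the information in those points. Both are explicit in the eigenvalues of the kernel. Thus refining from $n$ to $N$ is governed by the dimension at the \emph{coarser} resolution $n^2/N$.
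\item We find where transfer becomes impossible. For Sobolev balls this happens at $N\asymp n^{1+2\alpha/d}$, which is exactly where the condition $I(N)\le c_0n$ ends. For an unknown training noise law it happens at $N\asymp n^2$. Under a bound on the eigenfunctions we also find the dependence on $\epsilon$ over a wide range. It corresponds to the learning rate $m^{-\Theta(n/N)}$.
\item We show that no fixed function of the projected kernel embedding can be close to optimal at both $n$ and $2n$ points. A softmax network whose logits scale with the number of points removes this defect and attains \eqref{main}.
\end{enumerate}

Section \ref{sec:arch} describes the data and the architecture. Section \ref{sec:gen} states the main results, and Section \ref{sec:rel} discusses related work. All proofs are in the Appendix.

\section{Architecture of a Functional Network for Several Resolutions}\label{sec:arch}

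Let $\Omega\subset\RR^d$ be compact, and let $\mu$ be a probability measure with support $\Omega$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu)$. Let $K$ be a Mercer kernel with RKHS $\cH_K$, and put $K_t=K(\cdot,t)$ and $B^2=\sup_tK(t,t)$. The integral operator of $K$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenfunctions $\phi_k$. The input function space is
\[
\cF=\{f:\|f\|_K\le1\}=\Big\{\sum_k\theta_k\phi_k:\sum_k\theta_k^2/\lambda_k\le1\Big\},
\]
so that $|f(t)|\le B$ for $f\in\cF$.

Let $(f,y)$ follow an arbitrary Borel probability measure $\rho$ on $\cF\times[-1,1]$. A \emph{record at resolution $N$} is
\begin{equation}\label{record}
X^N=(t_j,z_j)_{j=1}^N,\qquad z_j=f(t_j)+\sigma\xi_j .
\end{equation}
The variables $t_j\sim\mu$ and $\xi_j\sim\mathcal N(0,1)$ are independent of each other and of $(f,y)$, and $\sigma>0$ is known. A predictor $G$ has risk $\cE_N(G)=E(G(X^N)-y)^2$. The Bayes risk $\cE_N^*$ is attained by $G_\rho(X^N)=E[y\mid X^N]$.

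With Monte Carlo weights, the kernel embedding and the projection step of \cite{Shi} are
\[
\widehat{L_K}f=\frac1N\sum_{j=1}^Nz_jK_{t_j},\qquad
\mathbf x(X^N)=\big(\langle\widehat{L_K}f,\phi_l\rangle_\mu\big)_{l=1}^{d_1}.
\]
The prediction is $H\circ\mathbf x$ for a network $H$. The next result shows that this form cannot serve two resolutions, however $H$ is trained.

\begin{proposition}\label{prop:head}
Fix $d_1$, and let $H$ range over all measurable functions. There are distributions $\rho_n$ and an absolute constant $C$ such that, as $n\to\infty$, both $\inf_H\cE_n(H\circ\mathbf x)$ and $\inf_H\cE_{2n}(H\circ\mathbf x)$ are at most $C/d_1+o(1)$, whereas
\[
\inf_H\big\{\cE_n(H\circ\mathbf x)+\cE_{2n}(H\circ\mathbf x)\big\}\ge1-o(1).
\]
\end{proposition}

We therefore let the number of points enter the network.

\begin{definition}[Softmax functional net]\label{def:net}
The parameters are finitely many functions $f_a\in\cF$, values $c_a\in[-1,1]$, and weights $\pi_a>0$ with sum one. On a record of any length $N$, the output is
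\[
G(X^N)=\frac{\sum_ac_a\pi_ae^{Nh_a}}{\sum_a\pi_ae^{Nh_a}},\qquad
h_a=\frac1{\sigma^2}\Big(\langle\widehat{L_K}f,f_a\rangle_K-\frac1{2N}\sum_{j=1}^Nf_a(t_j)^2\Big).
\]
\end{definition}

By the reproducing property and Bayes' formula, this net equals $G_{\rho'}$ at every resolution, where $\rho'=\sum_a\pi_a\delta_{(f_a,c_a)}$. It remains to find out when its parameters can be learned from coarse records.

\section{Generalization Analysis}\label{sec:gen}

\subsection{Problem settings and notations}

The training data $\widehat D=\{(X_i^n,y_i)\}_{i=1}^m$ are independent copies of $(X^n,y)$. For $\epsilon\in(0,1)$, let $m_\epsilon(n,N)$ be the least $m\ge1$ for which some algorithm $\widehat D\mapsto\widehat G$, possibly randomized, satisfies
\[
\sup_\rho E\big[\cE_N(\widehat G)-\cE_N^*\big]\le\epsilon .
\]
If there is no such $m$, put $m_\epsilon(n,N)=\infty$.

Throughout we assume that, for some $p\in(1,2]$ and $C_0\ge1$,
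\begin{equation}\label{decay}
\lambda_l\le C_0(k/l)^p\lambda_k\qquad\text{for all }l\ge k.
\end{equation}
Arbitrarily fast decay is allowed. For $x\ge1$ define
\[
\kappa(x)=\max\{k:k\le x\lambda_k/\lambda_1\},\qquad
I(x)=\min_{h>0}\Big\{h+\sum_k\log\Big(1+\frac{x\lambda_k}h\Big)\Big\}.
\]
The transfer cost and the total cost are
\[
T=\begin{cases}(N/n)\,\kappa(n^2/N),&N\le n^2,\\ \sqrt N\log(eN/n^2),&N\ge n^2,\end{cases}
\qquad\qquad\Gamma=I(N)+T .
\]
Unless stated otherwise, positive constants $c,C,c_0,\dots$ and the constants in $\asymp$ depend only on $K,\mu,\sigma$ and $\epsilon$.

\subsection{A two-resolution inequality}

Let $P_f$ be the density of $X^N$ given $f$, with respect to $\mu^N\otimes d\bz$. Put
\[
P^{(\iota)}_\rho=\int y^\iota P_f\,d\rho(f,y)\quad(\iota=0,1),\qquad
d_N(\rho,\rho')=\sum_{\iota=0}^1\big\|P^{(\iota)}_\rho-P^{(\iota)}_{\rho'}\big\|_{L_1}.
\]
Discarding points shows that $d_n\le d_N$ for $n\le N$. Our first theorem reverses this inequality and gives the corresponding algorithm.

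\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,1)$ there are $c_0,C>0$ such that the following hold whenever $I(N)\le c_0n$.
\begin{enumerate}
\item[(a)] For all $\rho$ and $\rho'$, we have $d_N(\rho,\rho')\le\epsilon+e^{C\Gamma}\sqrt{d_n(\rho,\rho')}$.
\item[(b)] If $m\ge e^{C\Gamma}$, there is an algorithm whose output $\widehat G$ is a softmax functional net and
\[
\sup_\rho E\max_{N'\le N}\big[\cE_{N'}(\widehat G)-\cE_{N'}^*\big]\le\epsilon .
\]
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:spec}, the condition $I(N)\le c_0n$ holds at least for $N\le cn^{p+1}$. For large $n$ it therefore always reaches beyond $n^2$.

\begin{remark}
The proof applies without change when $y$ lies in the unit ball of a separable Hilbert space. It thus also covers operator learning with fully observed outputs.
\end{remark}

\subsection{Sharp sample complexity bounds}

The main result says that no algorithm improves on Theorem \ref{thm:upper}, apart from the constant in the exponent.

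\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$. For all $n$ and $N$, we have $\log(2m_\epsilon(n,N))\ge c\,\Gamma$. Consequently
\[
\log\big(2m_\epsilon(n,N)\big)\asymp I(N)+T\qquad\text{whenever }I(N)\le c_0n .
\]
\end{theorem}

The zero predictor has excess risk at most one. On the logarithmic scale, any fixed improvement on it is thus as hard as any fixed accuracy. For $N\le n$ the proof shows that $T\le CI(N)$. So $I(N)$ is the cost of learning at resolution $N$ directly, and $T$ is the price of invariance. For Sobolev spaces we obtain all regimes.

\begin{theorem}\label{thm:sob}
Let $\mu$ be uniform on $\Omega=[0,1]^d$, and let $\cH_K$ be $W_2^\alpha(\Omega)$ or $H_0^\alpha(\Omega)$ with an integer $\alpha>d/2$. If $N\le c\,n^{1+2\alpha/d}$, then
\[
\log\big(2m_\epsilon(n,N)\big)\asymp
\begin{cases}
N^{\frac d{2\alpha+d}},&N\le n,\\[1mm]
N^{\frac d{2\alpha+d}}\,(N/n)^{\frac{2\alpha-d}{2\alpha+d}},&n\le N\le n^2,\\[1mm]
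\sqrt N\log(eN/n^2),&N\ge n^2.
\end{cases}
\]
If $N\ge Cn^{1+2\alpha/d}$, then $m_\epsilon(n,N)=\infty$.
\end{theorem}

The point $N\asymp n^2$ is also where knowledge of the training noise becomes necessary. Let $\widetilde m_\epsilon(n,N)$ be the sample complexity when the test record is still \eqref{record}, but only the following is known about the training records. Given $(f,y)$, the pairs $(t_j,z_j)$ are i.i.d.\ with $t_j\sim\mu$. Given also $t_j$, the value $z_j$ has mean $f(t_j)$ and variance at most $\sigma^2$. The algorithm must succeed for every such noise law, including zero noise.

\begin{theorem}\label{thm:quad}
If $N\le cn^2$, then $\log(2\widetilde m_\epsilon(n,N))\asymp I(N)+T$. If $N\ge Cn^2$, then $\widetilde m_\epsilon(n,N)=\infty$.
\end{theorem}

So far nothing has been assumed about the eigenfunctions. With one assumption on them, which holds in Theorem \ref{thm:sob}, we can also follow the dependence on $\epsilon$.

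\begin{theorem}\label{thm:eps}
Suppose that $\sup_t\sum_{k\le l}\phi_k(t)^2\le C_0l$ for all $l$. Let $N\ge n$, $\epsilon\le1/2$ and $\log(1/\epsilon)\le c\min\{n^2/N,\sqrt{N/\log(eN)}\}$. Then
\[
\log\big(2m_\epsilon(n,N)\big)\asymp I(N)+\frac Nn\Big(\kappa\Big(\frac{n^2}N\Big)+\log\frac1\epsilon\Big).
\]
All constants here are independent of $\epsilon$.
\end{theorem}

In this range, once $\log m$ exceeds a constant multiple of $\Gamma$, the minimax excess risk is $m^{-\Theta(n/N)}$.

\section{Related Work and Summary}\label{sec:rel}

Discretization invariance is usually defined as convergence of a fixed model under grid refinement \cite{Kov}. Failures across resolutions were documented empirically in \cite{Sak}. Subedi and Tewari \cite{ST} prove impossibility results and upper bounds for refining the \emph{output} grid of an operator. For discretized inputs, they assume that the estimator is invariant at a given rate. Our problem concerns the input grid, where refinement lowers the Bayes risk itself.

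Transitions from sparse to dense sampling are known for mean estimation and functional linear regression \cite{CY,YY}. Minimax theory for nonlinear functionals and operators \cite{Mei,AMP,Liu} uses exact inputs and a smooth target. Regression with errors in variables \cite{FT}, recently studied in Banach spaces \cite{GD}, estimates a smooth regression function of the clean covariate. The closest formulation to ours is that of Carroll, Delaigle and Hall \cite{CDH}, who predict from a scalar covariate whose error law differs from the one in training.

The scalar counterpart of our result is learning a population of parameters. From $m$ coins tossed $n$ times each, the optimal Wasserstein error is $1/n+1/\sqrt{n\log m}$ over a wide range \cite{TKV,VKVK}. Equating this to $N^{-1/2}$ suggests the limit $N\asymp n^2$ and the cost $N/n$. See \cite{WY} for Gaussian mixtures and \cite{OSW} for a related limit on extrapolation. To our knowledge, no corresponding law was known for functional inputs.

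Several tools in the proofs are borrowed. Analytic continuation is used in population recovery \cite{MS,PSW}. The Poisson product estimator appears in \cite{BPRF}, and the use of imaginary noise is due to Stefanski \cite{Ste}. Our quadrature is a regularized form of volume sampling \cite{BBC}. It takes the place of the scheme of Bach \cite{Bach} used in \cite{Shi}. Truncating the square root of a density is the gentle measurement argument of quantum information theory \cite{Win}. The determinant bound is related to \cite{SKF}, and moment matching with Hermite expansions follows \cite{CL}.

Table \ref{tab} gives $\kappa$ and $I$ for the three input spaces of \cite{Shi}. The entries follow from Lemma \ref{lem:spec} and the classical eigenvalue asymptotics in the second column. For these see \cite{DTU}, and \cite{Wid} with tensorization for the Gaussian kernel. All three spaces satisfy \eqref{decay}. In the Gaussian case, use monotonicity when $l/k$ is bounded and the asymptotics otherwise.

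\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Input space&Eigenvalues for large $k$&$\kappa(x)\asymp$&$I(x)\asymp$\\
\midrule
Sobolev, $\alpha>d/2$&$\lambda_k\asymp k^{-2\alpha/d}$&$x^{d/(2\alpha+d)}$&$\kappa(x)$\\
Mixed Sobolev, $\alpha\in\mathbb N$&$\lambda_k\asymp k^{-2\alpha}(\log k)^{2\alpha(d-1)}$&$(x\,\ell^{2\alpha(d-1)})^{1/(2\alpha+1)}$&$\kappa(x)$\\
Gaussian RKHS&$\log(1/\lambda_k)\asymp k^{1/d}\log k$&$(\ell/\log\ell)^d$&$\ell\,\kappa(x)$\\
\bottomrule
\end{tabular}
\caption{The quantities in \eqref{main} for uniform $\mu$ on $[0,1]^d$, with $\ell=e+\log x$.}\label{tab}
\end{table}

For Sobolev inputs, every unbounded ratio $N/n$ raises the order of $\log m$ above that of direct training. For Gaussian RKHS inputs, ratios up to $\log n$ do not.

The results have three limits. The constants in the exponents are not determined, and the algorithm is not claimed to be efficient. Sobolev classes with $\alpha\le d/2$ are not covered. For general kernels with $I(N)>c_0n$, only the lower bound is proved.

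\appendix
\section*{Appendix}

Appendix A proves the results above, using the lemmas of Appendix B. We write $\ii=\sqrt{-1}$, $E_f$ for expectation given $f$, and $\bK_\bt=(K(t_a,t_b))_{a,b}$ for the kernel matrix of a design $\bt$.

\section{Proof of Main Results}

\subsection{Proof of Proposition \ref{prop:head}}

Let $y$ be a uniform sign. If $y=-1$, put $f=0$. If $y=1$, put $f=\sum_{l\le d_1}\theta_l\phi_l$ with $\theta\sim\mathcal N(0,\frac{\sigma^2}{2n}\Id)$ conditioned on $f\in\cF$. The conditioning changes all laws by $o(1)$ in total variation, so we ignore it.

Let $\bar x_l=\sqrt n\,\mathbf x_l/(\sigma\lambda_l)$, and let $\Sigma$ be the empirical Gram matrix of $\phi_1,\dots,\phi_{d_1}$. At resolution $N$, given the design, $\bar x$ is centred Gaussian. Its covariance is $\frac nN\Sigma$ if $y=-1$, and $\frac nN\Sigma+\frac12\Sigma^2$ if $y=1$. Since $\Sigma\to\Id$ in probability, the laws of $\bar x$ converge in total variation to $\mathcal N(0,v\Id)$. The two values of $v$ are $1$ and $3/2$ for $N=n$, and $1/2$ and $1$ for $N=2n$.

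At either resolution, thresholding $\|\bar x\|^2/d_1$ has risk at most $C/d_1+o(1)$ by Chebyshev's inequality. But the law for $(N,y)=(n,-1)$ and the law for $(N,y)=(2n,1)$ have the same limit. The inequality $\frac12(H+1)^2+\frac12(H-1)^2\ge1$ gives the last claim. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We first estimate the Fourier features of a fine record from a coarse record. We then rebuild the density of the fine record from these features.

Put $\eta=\epsilon/50$, $C_\sigma=1+1/(4\sigma^2)$ and $\delta=\eta^3e^{-C_\sigma I(N)}$. Let $\bs\sim\mu^N$ and $g\sim\gamma:=\mathcal N(0,\Id_N/(4\sigma^2))$ be independent, and define
\[
u=u_{\bs,g}=\sum_{l=1}^Ng_lK_{s_l},\qquad\text{so that}\qquad\langle u,f\rangle_K=\sum_lg_lf(s_l).
\]
The nonnegative quadratic forms $\cQ$ on $\cH_K$ used below satisfy
\begin{equation}\label{meanQ}
E\cQ(u)=\frac N{4\sigma^2}\int\cQ(K_s)\,d\mu(s).
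\end{equation}

\begin{proposition}\label{prop:four}
If $I(N)\le c_0n$, there is a closed symmetric convex set $\cA\subset\cH_K$ with $\Pr(u\notin\cA)\le\eta^2$ and the following property. For every $v\in2\cA$ there is a complex statistic $U_v(X^n)$ such that, for all $f\in\cF$,
\[
\big|E_fU_v-e^{\ii\langle v,f\rangle_K}\big|\le\delta,\qquad E_f|U_v|^2\le V:=e^{C\Gamma}.
\]
\end{proposition}

\noindent{\bf Proof}. Put $r=\lfloor n/2\rfloor$ and $\bar r=r/8$. We have $n\ge I(N)/c_0\ge I(1)/c_0$. For small $c_0$, it follows that
\begin{equation}\label{rlarge}
r\ge\max\{n/3,\,I(N)\},\qquad e^{-r/3}\le\delta/2 .
\end{equation}

\emph{A holomorphic family of functionals.} Let $k_0\ge1$ be an integer chosen below. Split the indices into the blocks $J_0=\{1,\dots,k_0\}$ and $J_j=\{k:2^{j-1}k_0<k\le2^jk_0\}$ for $j\ge1$. For $v\in\cH_K$ put
\[
\omega_j=\sum_{k\in J_j}\langle v,\phi_k\rangle_K\,\phi_k,\qquad\text{so that}\qquad\langle v,f\rangle_K=\sum_{j\ge0}\langle\omega_j,f\rangle_\mu .
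\]
With $\vartheta=(p-1)/3$, define
\[
\cQ_1(v)=\|v\|_K^2,\qquad\cQ_2(v)=\sum_{j\ge0}2^{-j(1+\vartheta)}\|\omega_j\|_\mu^2\in[0,\infty].
\]
A third form $\cQ_3$ is zero in Case 1 and is defined in Case 2. Let
\[
\cA=\{v:\cQ_a(v)\le3\eta^{-2}E\cQ_a(u)\text{ for }a=1,2,3\}.
\]
This set is closed, symmetric and convex, and $\Pr(u\notin\cA)\le\eta^2$ by Markov's inequality. By \eqref{meanQ}, every $v\in2\cA$ satisfies
\begin{equation}\label{vbounds}
\|v\|_K\le C\sqrt N,\qquad\cQ_2(v)\le CNk_0 .
\end{equation}

Fix such a $v$. Then $\|\omega_j\|_\mu\le C\sqrt{Nk_0}\,2^{j(1+\vartheta)/2}$. For complex $|\zeta|\le1/4$, the series $\omega^\zeta=\sum_j\zeta^j\omega_j$ therefore converges in $L_2(\mu)$ and almost everywhere, and
\begin{equation}\label{inner}
E_f\,\omega^\zeta(t_1)z_1=\ell_f(\zeta):=\sum_j\zeta^j\langle\omega_j,f\rangle_\mu,\qquad
E_f|\omega^\zeta(t_1)z_1|^2\le CNk_0 .
\end{equation}
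For $j\ge1$, the projection of $f\in\cF$ on the block $J_j$ has squared $L_2(\mu)$ norm at most $\lambda_{2^{j-1}k_0+1}\le C2^{-jp}\lambda_{k_0+1}$, by \eqref{decay}. Hence $|\langle\omega_j,f\rangle_\mu|\le C\sqrt{Nk_0\lambda_{k_0+1}}\,2^{-j\vartheta}$. It follows that $\ell_f$ is holomorphic for $|\zeta|<2^\vartheta$, that $\ell_f(1)=\langle v,f\rangle_K$, and that
\begin{equation}\label{outer}
|\ell_f(\zeta)-\langle v,f\rangle_K|\le C\sqrt{Nk_0\lambda_{k_0+1}}\qquad\text{for }|\zeta|\le R:=2^{\vartheta/2}.
\end{equation}
We will estimate on a small circle, using \eqref{inner}, and extrapolate to $\zeta=1$, using \eqref{outer}. Below, $\Psi$ and $\Theta$ are as in Lemma \ref{lem:pois}.

\emph{Case 1: $N\le c_1n^2$, with $c_1\le1$ small.} Take $k_0=\kappa(n^2/N)$ and write $T_0=Nk_0/n$, which here equals $T$. Since $k_0\ge\kappa(n^2/N)$, we have $\lambda_{k_0+1}<\lambda_1(k_0+1)N/n^2$. So the right side of \eqref{outer} is at most $CT_0$. Lemma \ref{lem:spec} gives $T\le C\sqrt N$. Thus, for small $c_1$ and all $|\zeta|\le R$,
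\begin{equation}\label{small}
|\operatorname{Im}\ell_f(\zeta)|\le CT_0,\qquad|\ell_f(\zeta)|\le\|v\|_K+CT_0\le\bar r .
\end{equation}
For $|\zeta|=1/4$ let $W_\zeta=\Psi\big((\omega^\zeta(t_j)z_j)_{j\le r}\big)$. By Lemma \ref{lem:pois}, \eqref{inner} and \eqref{small}, we have $E_fW_\zeta=\Phi_f(\zeta)$ with $\Phi_f=\Theta\circ\ell_f$, and
\[
E_f|W_\zeta|^2\le e^{CT_0},\qquad\sup_{|\zeta|\le R}|\Phi_f(\zeta)|\le2e^{CT_0},\qquad
|\Phi_f(1)-e^{\ii\langle v,f\rangle_K}|\le e^{-r/3}.
\]
Apply Lemma \ref{lem:extra} with $\varrho=1/4$ and $D=\lceil C(T_0+\log(1/\delta))\rceil$. Together with \eqref{rlarge}, it gives $U_v$ with bias at most $\delta$ and
\begin{equation}\label{V1}
E_f|U_v|^2\le\exp\big(C(T_0+\log(1/\delta))\big).
\end{equation}
This is at most $e^{C\Gamma}$. Only the mean and variance of the training noise were used.

\emph{Case 2: $N>c_1n^2$.} Now $|\langle v,f\rangle_K|$ can exceed $\bar r$, so we first subtract a quadrature rule. Take $k_0=1$, and put
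\[
b=e+N/n^2,\qquad C_1=12/(\eta\sigma)^2,\qquad x=\min\big\{N,(C_2b)^{(p+1)/(p-1)}\big\}.
\]
For large $C_2$ and small $c_0$,
\begin{equation}\label{xchoice}
C_1NI(x)^2/x\le\bar r^2 .
\end{equation}
Indeed, if $x=N$, this follows from $I(N)\le c_0n$. Otherwise Lemma \ref{lem:spec} gives $I(x)^2/x\le C/(C_2b)\le Cn^2/(C_2N)$.

Since $I(x)\le r$, Lemma \ref{lem:det}(b) supplies $\beta=rI(x)/x$, an integer $q<r$, forms $\cQ_\bt$ and a measure $\varpi$ on $\Omega^q$. Put $\cQ_3=\int\cQ_\bt\,d\varpi(\bt)$. By \eqref{meanQ}, $E\cQ_3(u)\le NI(x)^2/(2\sigma^2x)$. For $v\in2\cA$, Markov's inequality then shows that
\[
\cT_v=\{\bt\in\Omega^q:\cQ_\bt(v)\le C_1NI(x)^2/x\}
\]
has $\varpi(\cT_v)\ge1/2$. As $1/\beta\le x/I(1)\le b^C$, we obtain $\mu^q(\cT_v)\ge b^{-Cn}$.

For $\bt\in\cT_v$, let $w\in\RR^q$ attain the minimum in $\cQ_\bt(v)$, and put $a=\sum_{l\le q}w_lf(t_l)$. By \eqref{xchoice}, for some $C_3\ge2$,
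\begin{equation}\label{weights}
|\langle v,f\rangle_K-a|\le\bar r,\qquad\|w\|^2\le C_1NI(x)/r\le nb^{C_3}.
\end{equation}
Since $n\le C\sqrt N$, the bounds \eqref{vbounds}, \eqref{outer} and \eqref{weights} give $|a|+|\ell_f(\zeta)|\le C\sqrt N$ for $|\zeta|\le R$.

Now let $\bt$ consist of the first $q$ points of the record. Draw independent standard normal variables $\xi_l'$ and put $\tilde a=\sum_{l\le q}w_l(z_l+\ii\sigma\xi_l')$. For $|\zeta|=\varrho:=b^{-C_3}<1/4$ define
\[
W_\zeta=\frac{\mathbf 1\{\bt\in\cT_v\}}{\mu^q(\cT_v)}\;e^{\ii\zeta\tilde a}\;
\Psi\Big(\big(\zeta\,[\omega^\zeta(t_{q+j})z_{q+j}-\tilde a]\big)_{j\le r}\Big).
\]
Given $f$, $\bt$ and $\tilde a$, the product of the last two factors has mean $e^{\ii\zeta\tilde a}\Theta(\zeta[\ell_f(\zeta)-\tilde a])$. This is an entire function of $\tilde a$ of exponential growth. Given $f$ and $\bt$, the variable $\tilde a-a$ is a rotation-invariant complex Gaussian. The mean value property therefore gives
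\[
E_fW_\zeta=\Phi_f(\zeta):=E\big[e^{\ii\zeta a}\,\Theta(\zeta[\ell_f(\zeta)-a])\,\big|\,\bt\in\cT_v\big].
\]
This function is holomorphic near $\{|\zeta|\le R\}$. By Lemma \ref{lem:pois} and \eqref{weights},
\[
\sup_{|\zeta|\le R}|\Phi_f(\zeta)|\le e^{C\sqrt N},\qquad|\Phi_f(1)-e^{\ii\langle v,f\rangle_K}|\le e^{-r/3}.
\]

For the second moment, condition on $f$, $\bt$ and $\tilde a$ again. By \eqref{inner} and the last bound of Lemma \ref{lem:pois}, the product of the last two factors has second moment at most
\[
\exp\big(C\sqrt N+18\varrho|\tilde a-a|+C\varrho^2N/n\big).
\]
We have $\varrho^2N/n\le n$. Given $\bt\in\cT_v$, we also have $Ee^{18\varrho|\tilde a-a|}\le4e^{C\varrho^2\|w\|^2}\le4e^{Cn}$. Hence $E_f|W_\zeta|^2\le b^{C\sqrt N}$.

Lemma \ref{lem:spec} gives $\log(1/\delta)\le C\sqrt N$. So Lemma \ref{lem:extra} with $D=\lceil C\sqrt N\rceil$ yields bias at most $\delta$ and second moment at most $b^{C\sqrt N}$. This is at most $e^{CT}$; for $c_1n^2<N\le n^2$, use $T\ge N/n>c_1n$. Averaging over the $\xi_l'$ removes the extra randomness and preserves both bounds. \qed

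\medskip
These statistics are given by explicit formulas and are jointly measurable in $v$ and the record. We now prove the theorem in three steps.

\emph{Step 1: a subspace of small dimension.} Fix a test design $\bs$, and let $\psi_f=\sqrt{P_f(\bs,\cdot)}$, a unit vector in $L_2(\RR^N)$. Use coordinates in a measurably chosen eigenbasis of $\bK_\bs$, with eigenvalues $\hat\lambda_l$. For $f\in\cF$, the vector $(f(s_l))_l$ has coordinates $\hat\lambda_l^{1/2}e_l$ with $\sum_le_l^2\le1$.

Let $h_\bk$, $\bk\in\mathbb N_0^N$, be the orthonormal Hermite functions in these coordinates, scaled so that $h_{\mathbf 0}=\psi_0$. By the Hermite generating function, $\bk\mapsto|\langle\psi_f,h_\bk\rangle|^2$ is the law of independent Poisson variables with means $\hat\lambda_le_l^2/(4\sigma^2)$. Write $I=I(N)$ and
\[
M(\bk)=\prod_l(1+I/\hat\lambda_l)^{k_l},\qquad\Lambda=\{\bk:M(\bk)\le\eta^{-2}e^{I/(4\sigma^2)}\},
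\]
with the convention $\infty^0=1$. Under the Poisson law, $M$ has mean at most $e^{I/(4\sigma^2)}$. By Markov's inequality, the orthogonal projection $\Pi_1$ onto the span of $\{h_\bk\}_{\bk\in\Lambda}$ satisfies $\|\psi_f-\Pi_1\psi_f\|\le\eta$ for all $f\in\cF$. Moreover, $\sum_\bk M(\bk)^{-1}=\det(\Id+\bK_\bs/I)$. Lemma \ref{lem:det}(a) with $q=x=N$ now gives
\begin{equation}\label{rank}
E_\bs|\Lambda|\le\eta^{-2}e^{C_\sigma I(N)}=\eta/\delta .
\end{equation}

\emph{Step 2: truncation of frequencies.} The Fourier transform of $\psi_0$ is the square root of the density of $\gamma$. Taking the Fourier transform and dividing by this root is a unitary map $\mathcal U:L_2(\RR^N)\to L_2(\gamma)$. With the appropriate sign convention, $\mathcal U\psi_f(g)=e^{\ii\langle u_{\bs,g},f\rangle_K}$. Put
\[
A=\{g:u_{\bs,g}\in\cA\},\qquad\Pi_2=\mathcal U^{-1}\mathbf 1_A\,\mathcal U,\qquad\tilde\psi_f=\Pi_1\Pi_2\psi_f .
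\]
Then $\|\tilde\psi_f\|\le1$ and $\|\psi_f-\tilde\psi_f\|\le\eta+\gamma(A^c)^{1/2}$. Cauchy--Schwarz and averaging over $\bs$ give
\begin{equation}\label{trunc}
\big\|P_f-|\tilde\psi_f|^2\big\|_{L_1(\mu^N\otimes d\bz)}\le4\eta .
\end{equation}
Let $J(\bz,g)=\sum_{\bk\in\Lambda}h_\bk(\bz)\overline{\mathcal Uh_\bk(g)}$. Then
\begin{gather}
|\tilde\psi_f(\bz)|^2=\iint_{A\times A}e^{\ii\langle u_{\bs,g}-u_{\bs,g'},f\rangle_K}J(\bz,g)\overline{J(\bz,g')}\,d\gamma(g)\,d\gamma(g'),\label{repr}\\
\iiint|J(\bz,g)J(\bz,g')|\,d\gamma(g)\,d\gamma(g')\,d\bz\le\iint|J|^2\,d\gamma\,d\bz=|\Lambda|.\label{mass}
\end{gather}

\emph{Step 3: the estimator.} In \eqref{repr}, the element $v=u_{\bs,g}-u_{\bs,g'}$ lies in $2\cA$. Replace the exponential by $U_v(X^n)$ and take the real part. Call the resulting function of $(\bs,\bz)$ by the name $\mathsf S(X^n)$. By \eqref{rank}--\eqref{mass} and Proposition \ref{prop:four},
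\begin{equation}\label{bias}
\big\|E_\rho[y^\iota\mathsf S(X^n)]-P_\rho^{(\iota)}\big\|_{L_1}\le5\eta,\qquad\iota=0,1 .
\end{equation}
Cauchy--Schwarz gives $|E_\rho y^\iota U_v-E_{\rho'}y^\iota U_v|\le\sqrt{2Vd_n(\rho,\rho')}$. Therefore
\[
d_N(\rho,\rho')\le20\eta+2(\eta/\delta)\sqrt{2Vd_n(\rho,\rho')},
\]
which proves (a).

For (b), let $\widehat P^{(\iota)}=\frac1m\sum_iy_i^\iota\mathsf S(X_i^n)$. Each average $\frac1m\sum_iy_i^\iota U_v(X_i^n)$ has variance at most $V/m$. By \eqref{rank}, \eqref{mass} and \eqref{bias},
\begin{equation}\label{msuff}
E\big\|\widehat P^{(\iota)}-P_\rho^{(\iota)}\big\|_{L_1}\le6\eta\qquad\text{if }m\ge V/\delta^2 .
\end{equation}

The set $\cF$ is compact in $C(\Omega)$, and $(f,y)\mapsto(P_f,yP_f)$ is continuous into $L_1\times L_1$. So some sequence of finitely supported measures is dense for $d_N$. Let $\hat\rho$ be the first member $\rho'$ of this sequence for which $\sum_\iota\|\widehat P^{(\iota)}-P^{(\iota)}_{\rho'}\|_{L_1}$ is within $\eta$ of its infimum. The triangle inequality gives $Ed_N(\rho,\hat\rho)\le25\eta$.

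The predictor $\widehat G=G_{\hat\rho}=P^{(1)}_{\hat\rho}/P^{(0)}_{\hat\rho}$ is a softmax functional net, and $|\widehat G|\le1$. For $N'\le N$, with densities taken at resolution $N'$,
\[
\cE_{N'}(\widehat G)-\cE_{N'}^*=\int(G_\rho-\widehat G)^2P^{(0)}_\rho
\le2\int\big|P^{(1)}_\rho-\widehat GP_\rho^{(0)}\big|\le2d_{N'}(\rho,\hat\rho)\le2d_N(\rho,\hat\rho).
\]
Since $50\eta=\epsilon$ and $V/\delta^2\le e^{C\Gamma}$, this proves (b). \qed

\subsection{Proof of Theorem \ref{thm:main}}

In view of Theorem \ref{thm:upper}, only the lower bound is needed. Since $m_\epsilon\ge1$, it suffices to show $\log m_\epsilon\ge cI(N)-C$ and $\log m_\epsilon\ge cT-C$. Let $A_0$ and the term \emph{resolved} be as in Lemma \ref{lem:test}. Put $\Delta_k=A_0\sqrt{k/N}$, and let $\mathcal V_k$ be the span of $\phi_1,\dots,\phi_k$.

\emph{The term $I(N)$.} Let $x=\lambda_1N/(eA_0)^2$. We may assume $x\ge1$, since otherwise $N$ is bounded. Take $k=\kappa(x)$, and let $S$ be a maximal $\Delta_k$-separated subset of $\cF\cap\mathcal V_k$. It is resolved. Comparing volumes and using Lemma \ref{lem:spec}, we get
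\[
\log|S|\ge\sum_{l\le k}\log\frac{\sqrt{\lambda_l}}{\Delta_k}=\frac12\sum_{l\le k}\log\frac{e^2x\lambda_l}{\lambda_1k}\ge cI(x)\ge c'I(N).
\]
Now apply Lemma \ref{lem:test}(a).

\emph{Two priors with equal moments.} Let $D\ge k$ be integers such that
\begin{equation}\label{radius}
R_D:=6\Delta_kD/k=6A_0D/\sqrt{kN}\le\sqrt{\lambda_k}.
\end{equation}
The $L_2(\mu)$ ball of radius $R_D$ in $\mathcal V_k$ lies in $\cF$. Comparing volumes shows that it contains a resolved set $S$ with
\[
|S|\ge(6D/k)^k>(2eD/k)^k\ge\binom{D+k}k .
\]
The right side is the dimension of the polynomials of degree at most $D$ on $\mathcal V_k$. By Lemma \ref{lem:test}(c), there are probability measures $\nu_\pm$ on disjoint subsets of $S$ with the same moments up to degree $D$. Let $\tau$ be the total variation distance between the two resulting laws of $X^n$.

Put $S_f=\sigma^{-2}\sum_{j\le n}f(t_j)^2$ and $Z_f=\sigma^{-2}\sum_{j\le n}z_jf(t_j)$. The likelihood ratio of $f$ against the zero function has the Hermite expansion
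\[
e^{Z_f-S_f/2}=\sum_{l\ge0}\frac{S_f^{l/2}}{l!}\,\mathrm{He}_l\big(Z_f/\sqrt{S_f}\big).
\]
The $l$th term is a homogeneous polynomial of degree $l$ in $f$. Under the zero function, given the design, the terms are orthogonal with squared norms $S_f^l/l!$. The terms with $l\le D$ cancel when integrated against $\nu_+-\nu_-$. Bounding the $L_1$ norm by the $L_2$ norm, we obtain for every $\theta\ge1$
\begin{equation}\label{tau}
\tau^2\le\max_{f\in S}E\sum_{l>D}\frac{S_f^l}{l!}\le\theta^{-D}\max_{f\in S}Ee^{\theta S_f}.
\end{equation}
Lemma \ref{lem:test}(b) gives $m_\epsilon\ge c/\tau$.

\emph{The term $T$.} Let $a$ be a small constant and $A_1$ a large one. There are four ranges.

(i) Let $2n/a\le N\le n^2$. Take $k=\kappa(n^2/N)$ and $D=\lfloor aT\rfloor\ge k$. Then
\[
R_D^2\le36A_0^2a^2kN/n^2\le36A_0^2a^2\lambda_k/\lambda_1,\qquad nR_D^2\le36A_0^2aD .
\]
So \eqref{radius} holds for small $a$. Since $|f|\le B$, convexity gives $Ee^{eS_f}\le(1+C\|f\|_\mu^2)^n\le e^{CnR_D^2}$. With $\theta=e$ and $a$ small, \eqref{tau} yields $\tau^2\le e^{-D/2}\le e^{-aT/4}$.

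(ii) Let $N\ge A_1n^2$. Take $k=1$, $D=\lfloor\sqrt{\lambda_1N}/(6A_0)\rfloor$ and $\theta=\sigma^2D/(nB^2)\ge c\sqrt N/n$. As $S_f\le nB^2/\sigma^2$, we get $\tau^2\le(e/\theta)^D\le e^{-cT}$ for large $A_1$.

(iii) Let $n^2<N<A_1n^2$. Here $T\le Cn$, so we may assume $n\ge2/a$. The set constructed in (i) for resolution $n^2$ is also resolved at resolution $N$. It gives $\tau^2\le e^{-an/4}$.

(iv) Let $N\le n^2$ and $N<2n/a$. If $N\ge n$, then $T\le(2/a)\kappa(N)\le CI(N)$. If $N<n$, Lemma \ref{lem:spec} gives $T\le C(N/n)I(n^2/N)\le CI(N)$. In both cases the bound for $I(N)$ suffices. \qed

\subsection{Proof of Theorem \ref{thm:sob}}

Here $\lambda_k\asymp k^{-2\alpha/d}$, so Lemma \ref{lem:spec} gives $\kappa(x)\asymp I(x)\asymp x^{d/(2\alpha+d)}$. The three finite regimes follow from Theorem \ref{thm:main}.

For the last claim, let $k=q^d$ be the least $d$th power with $k\ge50n$. Divide $\Omega$ into $k$ equal cubes with lower corners $x_a$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $\|\chi\|_{W_2^\alpha}\le1$. For $\varsigma\in\{\pm1\}^k$, the function
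\[
f_\varsigma(t)=q^{-\alpha}\sum_a\varsigma_a\,\chi(q(t-x_a))
\]
belongs to $\cF$. By the Varshamov--Gilbert bound, there are at least $e^{k/8}$ sign vectors at mutual Hamming distance at least $k/4$. The corresponding functions lie in a space of dimension $k$ and are $ck^{-\alpha/d}$ apart. They form a resolved set when $N\ge Cn^{1+2\alpha/d}$.

For each design, the density of $X^n$ depends on at most $n$ of the signs. It is therefore a multilinear polynomial in $\varsigma$ of degree at most $n$. These polynomials form a space of dimension at most $(ek/n)^n<e^{k/8}$. Lemma \ref{lem:test}(c) gives two priors with $\tau=0$, and Lemma \ref{lem:test}(b) gives $m_\epsilon=\infty$. \qed

\subsection{Proof of Theorem \ref{thm:quad}}

If $N\le cn^2$ with $c$ small, then $I(N)\le C\sqrt N\le c_0n$, and Case 1 of Proposition \ref{prop:four} applies. That case and the proof of Theorem \ref{thm:upper}(b) use only the stated properties of the training noise, with expectations taken given $(f,y)$. This proves the upper bound. The lower bound follows from $\widetilde m_\epsilon\ge m_\epsilon$.

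Now let $N\ge Cn^2$. Take the priors $\nu_\pm$ constructed after \eqref{radius}, with $k=1$ and $D=n$. For large $C$, condition \eqref{radius} holds, and $|f|\le BR_D/\sqrt{\lambda_1}\le\sigma$ for $f\in S$. Let the training values be $z_j=\pm\sigma$ with probabilities $(1\pm f(t_j)/\sigma)/2$. This noise is admissible. The likelihood of $X^n$ is a polynomial of degree at most $n$ in $f$, so $\tau=0$. Apply Lemma \ref{lem:test}(b). \qed

\subsection{Proof of Theorem \ref{thm:eps}}

In this proof no constant depends on $\epsilon$. We first check the assumption in the Sobolev case. For $g\in\mathcal V_l$, the Gagliardo--Nirenberg inequality gives
\[
\|g\|_\infty\le C\|g\|_\mu^{1-d/(2\alpha)}\|g\|_K^{d/(2\alpha)}\le C\sqrt l\,\|g\|_\mu ,
\]
which is equivalent to $\sup_t\sum_{k\le l}\phi_k(t)^2\le C^2l$.

\emph{Upper bound.} Let $\eta=\epsilon/50$ and $L=\lceil\log(1/\eta)\rceil\asymp\log(1/\epsilon)$. We repeat Case 1 of Proposition \ref{prop:four} with
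\[
k_0=\kappa(n^2/N)+L,\qquad\cA=\{v:\cQ_1(v)\le C_4NL,\ \cQ_2(v)\le C_4Nk_0\}.
\]
We must show that $\Pr(u\notin\cA)\le\eta^2$ for large $C_4$. Given $\bs$, the norm $\|u\|_K$ is a function of a standard Gaussian vector, with mean and Lipschitz constant at most $B\sqrt N/(2\sigma)$. By Gaussian concentration, the first constraint fails with probability at most $\eta^2/2$.

For the second constraint we use Adamczak's inequality \cite[Theorem 4]{Ada}. Let $Y_l$ be independent centred vectors in a separable Hilbert space. Put $Z=\|\sum_lY_l\|$ and $w^2=\sup_{\|h\|\le1}\sum_lE\langle Y_l,h\rangle^2$, and let $M$ be the subexponential Orlicz norm of $\max_l\|Y_l\|$. Then
\[
\Pr(Z\ge2EZ+t)\le e^{-t^2/(4w^2)}+3e^{-t/(CM)}.
\]
Take $Y_l=g_l\big(2^{-j(1+\vartheta)/2}\phi_k(s_l)\big)_{j\ge0,\,k\in J_j}$. Then $Z^2=\cQ_2(u)$, $EZ\le C\sqrt{Nk_0}$ and $w^2\le N/(4\sigma^2)$. The assumption on the eigenfunctions gives $M\le C\sqrt{k_0\log(eN)}$. Since $k_0\ge L$ and $\sqrt{N/\log(eN)}\ge L$, a large multiple $t$ of $\sqrt{Nk_0}$ makes the probability at most $\eta^2/2$.

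For small $c$, the hypotheses make $\sqrt{NL}$, $T_0=Nk_0/n$ and $\log(1/\delta)$ all smaller than any prescribed multiple of $n$. So \eqref{rlarge} and \eqref{small} hold. The constants in \eqref{inner}, \eqref{outer} and \eqref{V1} no longer depend on $\eta$. By \eqref{V1} and \eqref{msuff}, $\log(2m_\epsilon)\le C(Nk_0/n+I(N)+L)$, which is the claim.

\emph{Lower bound.} Since $m_\epsilon\ge m_{1/2}$, Theorem \ref{thm:main} gives the terms $I(N)+T$. As $T\ge N/n$, we may assume that $\epsilon$ is below a small constant.

Let $f=\theta\phi_1$ with $\theta\sim\mathcal N(0,1/n)$. Consider the two models in which $y\in\{\pm1\}$ and $E[y\mid\theta]=\pm\cos(\omega\theta)$, where $\omega^2=N\log(1/\epsilon)/(4\sigma^2)$. Records have the same law in both. The Bayes predictors at resolution $q$ are $\pm G_q$, where
\[
G_q=\exp\Big(-\frac{\omega^2}{2(n+S_q)}\Big)\cos(\omega\hat\theta),\qquad S_q=\sigma^{-2}\sum_{j\le q}\phi_1(t_j)^2\le Cq,
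\]
and $\hat\theta$ is the posterior mean. Thus $|G_n|\le\epsilon^{c'N/n}$. Given the design, $\hat\theta$ is centred Gaussian, so $\cos^2(\omega\hat\theta)$ has conditional mean at least $1/2$. Also $S_N\ge N/(2\sigma^2)$ with probability bounded below. Hence $EG_N^2\ge c'\sqrt\epsilon$. The two excess risks of any predictor add up to at least $2EG_N^2$.

Now condition both models on $f\in\cF$. This changes them by at most $\delta'=2e^{-\lambda_1n/2}\le\epsilon$ in total variation. Predictors may be clipped to $[-1,1]$, so the two excess risks still add up to at least $2c'\sqrt\epsilon-16\delta'\ge4\epsilon$. The two laws of $(X^n,y)$ are at distance
\[
\tau\le E|G_n|+2\delta'\le5\epsilon^{c'N/n},
\]
where we used $(N/n)\log(1/\epsilon)\le cn$. A successful algorithm must have $2\epsilon\ge4\epsilon(1-m\tau)$. Therefore $m\ge\epsilon^{-c'N/n}/10$. \qed

\section{Useful Lemmas}

The first lemma collects the properties of $\kappa$ and $I$.

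\begin{lemma}\label{lem:spec}
For $x,b\ge1$ we have $0<I(x)\le I(bx)\le\sqrt b\,I(x)$ and
\[
c\,\kappa(x)\le I(x)\le Cx^{1/(p+1)},\qquad I(x)\asymp\sum_{k\le\kappa(x)}\log\frac{ex\lambda_k}{\lambda_1\kappa(x)} .
\]
\end{lemma}

\noindent{\bf Proof}. The minimum defining $I$ is attained, is positive, and increases with $x$. For the scaling bound, replace $h$ by $\sqrt b\,h$ and use $\log(1+\sqrt b\,t)\le\sqrt b\log(1+t)$. Since $\lambda_k\le Ck^{-p}$, the sum in the definition of $I$ is at most $C(x/h)^{1/p}$. Taking $h=x^{1/(p+1)}$ gives the power bound.

Write $\kappa=\kappa(x)$, and let $H\ge\kappa$ be the sum in the statement. If $h\le\lambda_1\kappa$, the first $\kappa$ logarithms in the definition of $I$ are at least $\log2$. Hence $I(x)\ge\min\{\lambda_1,\log2\}\,\kappa$. Next,
\[
I(x)\ge\min_h\Big\{h+\sum_{k\le\kappa}\log\frac{x\lambda_k}h\Big\}=H+\kappa\log\lambda_1,
\]
so $H\le CI(x)$. Conversely, take $h=\lambda_1\kappa$. The first $\kappa$ logarithms add up to at most $H$. By \eqref{decay} and $x\lambda_{\kappa+1}<\lambda_1(\kappa+1)$, the others add up to at most $C(\kappa+1)x\lambda_{\kappa+1}/h\le C\kappa$. \qed

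\medskip
The next lemma produces accurate quadrature designs that occur with controlled probability under i.i.d.\ sampling.

\begin{lemma}\label{lem:det}
Let $x\ge1$.
\begin{enumerate}
\item[(a)] If $q\ge1$, $\bt\sim\mu^q$ and $\beta=qI(x)/x$, then $E\det(\Id+\bK_\bt/\beta)\le e^{I(x)}$.
\item[(b)] Let $r\ge I(x)$ be an integer and $\beta=rI(x)/x$. For $\bt\in\Omega^q$ define the quadratic form
\[
\cQ_\bt(v)=\min_{w\in\RR^q}\Big\{\Big\|v-\sum_lw_lK_{t_l}\Big\|_K^2+\beta\|w\|^2\Big\}.
\]
There are an integer $0\le q<r$ and a probability measure $\varpi$ on $\Omega^q$ such that
\[
\frac{d\varpi}{d\mu^q}\le\Big(1+\frac{B^2}\beta\Big)^q,\qquad\iint\cQ_\bt(K_s)\,d\mu(s)\,d\varpi(\bt)\le\frac{2I(x)^2}x .
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof}. (a) By Mercer's theorem and the Cauchy--Binet formula, a principal minor of $\bK_\bt$ of size $j$ has mean $j!\sum_{k_1<\dots<k_j}\lambda_{k_1}\cdots\lambda_{k_j}$. Expand the determinant in principal minors and use $\binom qjj!\le q^j$. This bounds its mean by $\prod_k(1+x\lambda_k/I(x))$. The minimizing $h$ in the definition of $I(x)$ is at most $I(x)$, so the product is at most $e^{I(x)}$.

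(b) Let $Z_q=\int\det(\Id+\bK_\bt/\beta)\,d\mu^q\ge1$, with $Z_0=1$. By (a), $Z_r\le e^{I(x)}$. So some $q<r$ has $Z_{q+1}/Z_q\le e^{I(x)/r}\le1+2I(x)/r$. Let $\varpi$ have density $\det(\Id+\bK_\bt/\beta)/Z_q$. Hadamard's inequality gives the bound on this density.

With $k_s=(K(t_l,s))_l$, we have $\cQ_\bt(K_s)=K(s,s)-k_s^\top(\bK_\bt+\beta\Id)^{-1}k_s$. By the Schur complement formula, adding the point $s$ to $\bt$ multiplies the determinant by $1+\cQ_\bt(K_s)/\beta$. The double integral therefore equals $\beta(Z_{q+1}/Z_q-1)\le2I(x)^2/x$. \qed

\medskip
The following statistic estimates an exponential of a mean.

\begin{lemma}\label{lem:pois}
Let $r\ge1$ be an integer and $\bar r=r/8$. Define
\[
\Psi(Y_1,\dots,Y_r)=\sum_{l=0}^re^{-\bar r}\frac{\bar r^l}{l!}\prod_{j\le l}\Big(1+\frac{\ii Y_j}{\bar r}\Big),\qquad\Theta(x)=\Psi(x,\dots,x).
\]
Then $|\Theta(x)|\le e^{|x|}$ for all complex $x$, and $|\Theta(x)-e^{\ii x}|\le e^{-r/3}$ for $|x|\le\bar r$. If the $Y_j$ are i.i.d.\ complex variables with mean $x$, then $E\Psi=\Theta(x)$ and
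\[
E|\Psi|^2\le\exp\Big(2|\operatorname{Im}x|+\frac{E|Y_1|^2}{\bar r}\Big),\qquad
E|\Psi|^2\le\exp\Big(16|x|+\frac{8E|Y_1-x|^2}{\bar r}\Big).
\]
\end{lemma}

\noindent{\bf Proof}. We have $\Theta(x)=e^{-\bar r}\sum_{l\le r}(\bar r+\ii x)^l/l!$, and the full series equals $e^{\ii x}$. The first bound follows. For $|x|\le\bar r$, the omitted terms add up to at most $e^{-\bar r-r}\sum_l(2e\bar r)^l/l!\le e^{-r/3}$ in modulus. The formula for the mean follows from independence.

Let $M=E|1+\ii Y_1/\bar r|^2$. By Cauchy--Schwarz, $E|\Psi|^2\le\sum_{l\le r}e^{-\bar r}\bar r^lM^l/l!$. This is at most $e^{\bar r(M-1)}$, and also at most $\max\{1,M\}^r$. The two moment bounds follow from
\[
M=1-\frac{2\operatorname{Im}x}{\bar r}+\frac{E|Y_1|^2}{\bar r^2}\le\Big(1+\frac{|x|}{\bar r}\Big)^2\Big(1+\frac{E|Y_1-x|^2}{\bar r^2}\Big).
\]
\qed

\medskip
The next lemma carries an estimator from a small circle to the point $1$.

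\begin{lemma}\label{lem:extra}
Let $0<\varrho<1<R$. Suppose that $\Phi_f$ is holomorphic near $\{|\zeta|\le R\}$ and bounded by $M_1$ on this disc. Suppose that $E_fW_\zeta=\Phi_f(\zeta)$ and $E_f|W_\zeta|^2\le M_2$ for $|\zeta|=\varrho$. For $D\ge1$, let $U$ be the average of $W_\zeta\sum_{l=0}^{D-1}\zeta^{-l}$ over this circle. Then
\[
|E_fU-\Phi_f(1)|\le\frac{M_1R^{-D}}{1-1/R},\qquad E_f|U|^2\le D^2\varrho^{-2D}M_2 .
\]
\end{lemma}

\noindent{\bf Proof}. By Cauchy's formula, $E_fU$ is the sum of the first $D$ Taylor coefficients of $\Phi_f$. The $l$th coefficient has modulus at most $M_1R^{-l}$. The second bound follows from Minkowski's inequality. \qed

\medskip
The last lemma reduces the lower bounds to testing. Put $\eta_0=(1-\epsilon)/8$ and $A_0=2\sqrt{(B^2+\sigma^2)/\eta_0}$. Call a finite set $S\subset\cF$ \emph{resolved} if, for some $k$, it lies in a $k$-dimensional subspace of $L_2(\mu)$ and its points are at least $A_0\sqrt{k/N}$ apart.

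\begin{lemma}\label{lem:test}
Let $S$ be resolved. The following hold for any law of the training record given $f$.
\begin{enumerate}
\item[(a)] Excess risk at most $\epsilon$ requires $m\ge4\eta_0|S|$.
\item[(b)] Let $\nu_\pm$ be probability measures on disjoint subsets of $S$. Let $\tau$ be the total variation distance between the laws of $X^n$ under $f\sim\nu_\pm$. Then excess risk at most $\epsilon$ requires $m\tau\ge4\eta_0$.
\item[(c)] If a space of real functions on $S$ contains the constants and has dimension less than $|S|$, then some such pair $\nu_\pm$ gives equal integrals to all its members.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof}. Let $e_1,\dots,e_k$ be an orthonormal basis of the subspace. From a test record, form $\hat f=\sum_a\big(\frac1N\sum_jz_je_a(t_j)\big)e_a$. For $f\in S$ we have $E_f\|\hat f-f\|_\mu^2\le k(B^2+\sigma^2)/N$. By Markov's inequality, the point of $S$ nearest to $\hat f$ is $f$ with probability at least $1-\eta_0$. So $\cE_N^*\le4\eta_0$ whenever $f\in S$ and $y$ is a function of $f$.

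(a) Let $f$ be uniform on $S$, and label the points of $S$ by independent uniform signs. With probability at least $1-m/|S|$, the test curve does not occur in training. Its label is then independent of all observations. The average risk is thus at least $1-m/|S|$, and so $\epsilon\ge1-m/|S|-4\eta_0$.

(b) Under $\rho_+$, let $y$ be a uniform sign and $f\sim\nu_y$. Obtain $\rho_-$ by reversing the label. Since $(G-y)^2+(G+y)^2\ge2$, the two risks of any fixed predictor add up to at least $2$. The two laws of $\widehat D$ are within $m\tau$ in total variation. One of the expected risks is therefore at least $1-m\tau$, and so $\epsilon\ge1-m\tau-4\eta_0$.

(c) Some nonzero signed measure on $S$ annihilates the space, and it has total mass zero. Normalize its positive and negative parts. \qed

\begin{thebibliography}{99}\small
\bibitem{Ada} R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13, 2008.
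\bibitem{AMP} B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
\bibitem{Bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{BBC} A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. \emph{ICML}, 2020.
\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{CY} T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2011.
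\bibitem{CDH} R. J. Carroll, A. Delaigle and P. Hall. Nonparametric prediction in measurement error models. \emph{J. Amer. Statist. Assoc.} 104, 2009.
\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem{FT} J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21, 1993.
\bibitem{GD} P. Guha Niyogi and P. Dey. Nonparametric regression with measurement error in Banach spaces. arXiv:2609.14844.
\bibitem{Kov} N. Kovachki et al. Neural operator: learning maps between function spaces with applications to PDEs. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
\bibitem{Mei} A. Meister. Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22, 2016.
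\bibitem{MS} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem{OSW} A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 2016.
\bibitem{PSW} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem{Sak} M. Sakarvadia et al. The false promise of zero-shot super-resolution in machine-learned operators. Preprint, 2025.
\bibitem{SKF} M. Seeger, S. Kakade and D. Foster. Information consistency of nonparametric Gaussian process methods. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{Shi} Z. Shi, J. Fan, L. Song, D.-X. Zhou and J. A. K. Suykens. Nonlinear functional regression by functional deep neural network with kernel embedding. arXiv:2401.02890.
\bibitem{Ste} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 1989.
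\bibitem{ST} U. Subedi and A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296.
\bibitem{TKV} K. Tian, W. Kong and G. Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem{VKVK} R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
\bibitem{Wid} H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. \emph{Arch. Rational Mech. Anal.} 17, 1964.
\bibitem{Win} A. Winter. Coding theorem and strong converse for quantum channels. \emph{IEEE Trans. Inform. Theory} 45, 1999.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\bibitem{YY} S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
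\end{thebibliography}

\end{document}
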